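\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Concentration of dynamic risk measures in a Brownian filtration without domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concentration function of a risk measure is the smallest common bound on the centered liquidity risk profiles of the $1$-Lipschitz functionals of a Brownian path.
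We show that it is $o(\lambda\sqrt{\log\lambda})$ for every time-consistent dynamic risk measure mapping $L^p$ into $L^p$, $1\le p<\infty$.
No domination, convexity, strict monotonicity or continuity is assumed.
For $p>1$, the non-negative convex functions that vanish at zero and have this growth are exactly the concentration functions of the convex risk measures in this class.
On the Orlicz heart of $\exp(|x|^\alpha)$, $0<\alpha<2$, the optimal order is $\lambda^{2/(2-\alpha)}$.
For convex risk measures on $L^\infty$ with the representation of Delbaen, Peng and Rosazza Gianin, we identify the concentration function up to a linear term, and exactly when the generator is deterministic.

\medskip\noindent
\textsc{Keywords:} Dynamic risk measures, time-consistency, concentration inequalities, liquidity risk, backward stochastic differential equations, transportation inequalities.

\noindent\textsc{MSC 2020:} 60E15, 60H10, 91G70, 47H30.
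\end{abstract}

\section{Introduction}

A risk measure $\rho$ satisfies a concentration inequality on a class of losses if there is a function $l$ such that every loss $X$ of the class obeys
\begin{equation}\label{eq:conc}
	\rho(\lambda X)\le\lambda E[X]+l(\lambda)\quad\text{for all }\lambda\ge0.
\end{equation}
For the entropic risk measure these are the inequalities of Bobkov and G\"otze \cite{BG}.
Lacker \cite{Lacker} developed them for convex risk measures and called $\lambda\mapsto\rho(\lambda X)$ the \emph{liquidity risk profile} of $X$.
The growth of $l$ limits how fast the capital requirement can increase with the size of a position.
We ask which functions $l$ can be optimal in \eqref{eq:conc} when $\rho$ is time-consistent.

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\F,P)$ with completed filtration $(\F_t)_{t\in[0,T]}$, and let $\F=\F_T$.
Relations between random variables hold $P$-a.s.
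The space $\X$ of losses is either $L^p$ with $1\le p\le\infty$, or one of the Orlicz hearts
\[
	M^\alpha:=\big\{X: E[e^{c|X|^\alpha}]<\infty\text{ for all }c>0\big\},\qquad 0<\alpha<2.
\]
We write $\X(\F_t)$ for its $\F_t$-measurable elements.
A \emph{time-consistent dynamic risk measure on $\X$} is a family $\rho$ of increasing maps $\rho_{s,t}:\X(\F_t)\to\X(\F_s)$, $0\le s\le t\le T$, with the properties
\begin{itemize}
\item[(A1)] $\rho_{s,t}(X+\eta)=\rho_{s,t}(X)+\eta$ whenever $X\in\X(\F_t)$ and $\eta\in\X(\F_s)$;
\item[(A2)] $\rho_{0,T}(0)=0$;
\item[(A3)] $\rho_{r,t}=\rho_{r,s}\circ\rho_{s,t}$ whenever $r\le s\le t$.
\end{itemize}
We call $\rho$ \emph{convex} if each $\rho_{s,t}$ is convex, and \emph{strictly monotone} if $X_1\ge X_2$ and $X_1\neq X_2$ imply $\rho_{0,T}(X_1)>\rho_{0,T}(X_2)$.
Neither property is part of the definition.
The conjugate of $\rho_{0,T}$ is $\rho_{0,T}^*(M):=\sup_{X\in\X}(E[MX]-\rho_{0,T}(X))$.

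Lipschitz continuity on the path space $C_0([0,T],\R^d)$ refers to the norm $\|w\|:=\sum_{i=1}^d\sup_{t\le T}|w^i_t|$.

\begin{definition}
The \emph{concentration function} of $\rho$ is
\[
	l_\rho(\lambda):=\sup\big\{\rho_{0,T}(\lambda\phi(W))-\lambda E[\phi(W)]:\ \phi\text{ is $1$-Lipschitz and }\phi(W)\in\X\big\},\qquad\lambda\ge0.
\]
\end{definition}

The condition $\phi(W)\in\X$ is automatic unless $\X=L^\infty$.
Since $\theta\phi$ is again $1$-Lipschitz for $\theta\in[0,1]$, the function $l_\rho$ is non-decreasing.
It vanishes at zero, and it is convex if $\rho$ is.

Tangpi \cite[Theorem 1.2]{Tangpi} obtained a quadratic bound on $l_\rho$ for $\X=L^2$.
He assumed that $\rho$ is convex and strictly monotone, that $\rho^*_{0,T}(1)=0$, and that $\rho$ is $\kappa$-dominated in the sense of Coquet et al.\ \cite{CHMP}; this last notion is recalled in Section 3.3.
The undominated case is posed as a question in \cite[Remark 2.7]{Tangpi}.
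Our main result removes all four assumptions and replaces the quadratic bound by the optimal one.

\begin{theorem}\label{thm:Lp}
Let $1\le p<\infty$.
\begin{itemize}
\item[(i)] For every time-consistent dynamic risk measure $\rho$ on $L^p$, the function $l_\rho$ is finite and
\[
	l_\rho(\lambda)=o\big(\lambda\sqrt{\log\lambda}\big)\quad\text{as }\lambda\to\infty.
\]
\item[(ii)] Let $p>1$. A function $l:[0,\infty)\to[0,\infty)$ is the concentration function of a convex time-consistent dynamic risk measure on $L^p$ if and only if $l$ is convex, $l(0)=0$ and $l(\lambda)=o(\lambda\sqrt{\log\lambda})$.
The risk measure can then be chosen strictly monotone and with $\rho_{0,T}^*(1)=0$.
\end{itemize}
\end{theorem}

By (ii), the convergence in (i) can be arbitrarily slow.
Part (i) is false for static convex risk measures on $L^p$, see Example \ref{ex:static}.
The entropic risk measure is not finite on $L^p$, but it acts on $M^1$ and is covered by our second result.

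\begin{theorem}\label{thm:Orlicz}
Let $0<\alpha<2$ and $\beta:=2/(2-\alpha)$.
\begin{itemize}
\item[(i)] For every time-consistent dynamic risk measure $\rho$ on $M^\alpha$, the function $l_\rho$ is finite and $l_\rho(\lambda)=O(\lambda^\beta)$ as $\lambda\to\infty$.
\item[(ii)] Let $\alpha\le1$. A function $l:[0,\infty)\to[0,\infty)$ is the concentration function of a convex time-consistent dynamic risk measure on $M^\alpha$ if and only if $l$ is convex, $l(0)=0$ and $l(\lambda)=O(\lambda^\beta)$.
\item[(iii)] Let $\alpha>1$. There are a convex time-consistent dynamic risk measure $\rho$ on $M^\alpha$ and $c>0$ such that $l_\rho(\lambda)\ge c\lambda^\beta$ for all $\lambda\ge0$.
\end{itemize}
\end{theorem}

Thus the axioms on $M^\alpha$ force a quadratic bound exactly when $\alpha\le1$.
For $\alpha>1$ we determine the optimal order, but not the set of all concentration functions.
On $L^\infty$ the axioms do not restrict the growth at all.
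There we treat the risk measures of Delbaen et al.\ \cite{DPR}, which are singled out in \cite[Remark 2.7]{Tangpi}.
Theorem \ref{thm:bounded} gives their concentration function up to a linear error, and exactly if the generator is deterministic.

Since \cite{Tangpi}, Bartl and Tangpi \cite{BT} have proved transport inequalities for the laws of solutions of backward stochastic differential equations (BSDEs).
Closest to our question, Bayraktar and Lim \cite[Proposition 4.3]{BL} have derived quadratic bounds on the liquidity risk profiles of stochastic integrals, for certain risk measures specified by a generator.
Our upper bounds in Theorems \ref{thm:Lp} and \ref{thm:Orlicz} need no generator, and they too hold for Brownian stochastic integrals with bounded integrands.

The key to Theorem \ref{thm:Lp}(i) is that a form of domination follows from the axioms.
Because $\rho_{s,T}$ maps $L^p$ into $L^p$, for $s>0$ it is bounded by a multiple of the conditional $L^p$-norm plus a fixed random variable.
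We prove this by adapting Krasnosel'ski\u{\i}'s theorem on superposition operators, see \cite{Kras} and \cite[Chapter 3]{AZ}.
The period $[s,T]$ therefore contributes only a linear term to $l_\rho$, while $[0,s]$ contributes at most about $\lambda\sqrt{2psd\log\lambda}$, and $s$ is arbitrary.
The converse statements use BSDEs and the test function method of Briand and Hu \cite{BH} and Fan, Hu and Tang \cite{FH,FHT}.
The growth $|z|\sqrt{\log|z|}$ appears in the existence theory of BSDEs in Bahlali and El Asri \cite{BE}.

Section 2 contains the proofs and the result on $L^\infty$.
Section 3 derives a transport-type inequality, conditional bounds and the sharp constant under $\kappa$-domination.

\section{Concentration functions of dynamic risk measures}

\paragraph{2.1 Lipschitz claims.}
Let $\mathcal Q$ be the set of predictable $\R^d$-valued processes $q$ such that $\int_0^T|q_t|^2dt<\infty$ and $M^q:=\exp(\int q\,dW-\frac12\int|q|^2dt)$ is a martingale.
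For $q\in\mathcal Q$ put $dQ^q:=M^q_T\,dP$ and $A^q:=\int_0^\cdot q_t\,dt$.
Under $Q^q$ the process $W-A^q$ is a Brownian motion.
Hence, if $\phi$ is $1$-Lipschitz and either $\phi(W)$ or $q$ is bounded,
\begin{equation}\label{eq:coupling}
	E_{Q^q}[\phi(W)]-E[\phi(W)]=E_{Q^q}[\phi(W)-\phi(W-A^q)]\le E_{Q^q}\|A^q\|.
\end{equation}
This is the coupling used by Lehec \cite{Lehec} to prove Talagrand's inequality.

Let $\HH$ be the set of integrals $X=\int_0^TH\,dW$ with $H$ predictable and $[-1,1]^d$-valued.
For $X\in\HH$ write $X_s:=E[X|\F_s]$.
The following facts are standard; we include the short proof.

\begin{lemma}\label{lem:claims}
If $\phi$ is $1$-Lipschitz, then $\phi(W)-E[\phi(W)]\in\HH$.
For $1\le p<\infty$ there is $c_p>0$, depending only on $p,d,T$, such that for all $X\in\HH$, $s\in(0,T]$ and $r\ge0$,
\begin{equation}\label{eq:tails}
	\|(X_s-r)^+\|_p\le c_pe^{-r^2/(2psd)},\qquad E[|X-X_s|^p|\F_s]\le c_p^p,\qquad E\big[e^{X^2/(4Td)}\big]\le3.
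\end{equation}
In particular, $\HH\subset M^\alpha$ for every $\alpha\in(0,2)$.
\end{lemma}

\begin{proof}
As $\phi(W)\in L^2$, we can write $\phi(W)=E[\phi(W)]+\int_0^TH\,dW$ with $H$ square integrable.
For bounded predictable $q$ and $\varepsilon>0$, \eqref{eq:coupling} gives
\[
	E\Big[\frac{M_T^{\varepsilon q}-1}{\varepsilon}\,\phi(W)\Big]\le E\Big[M_T^{\varepsilon q}\int_0^T\sum_{i=1}^d|q^i_t|\,dt\Big].
\]
Moreover, $(M_T^{\varepsilon q}-1)/\varepsilon=\int_0^TM^{\varepsilon q}q\,dW\to\int_0^Tq\,dW$ in $L^2$ as $\varepsilon\downarrow0$.
Thus $E\int_0^TH\cdot q\,dt\le E\int_0^T\sum_i|q^i|\,dt$.
Taking $q^i=\operatorname{sign}(H^i)1_{\{|H^i|>1\}}$ shows that $|H^i|\le1$ a.e.

For $X\in\HH$ and $\theta\in\R$, the process $\exp(\theta X_t-\theta^2td/2)$ is a supermartingale.
Chernoff's bound yields $P(X_s>r)\le e^{-r^2/(2sd)}$ and $P(|X-X_s|>r\,|\,\F_s)\le2e^{-r^2/(2Td)}$, the latter also for $s=0$.
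Integrating these tails and using $(r+x)^2\ge r^2+x^2$ for $x\ge0$, we obtain \eqref{eq:tails} with $c_p^p:=2\int_0^\infty px^{p-1}e^{-x^2/(2Td)}dx$.
\end{proof}

\paragraph{2.2 Automatic domination.}
We begin with the summation argument behind the Namioka--Klee theorem; see \cite{BF,CL} for its use with risk measures.
It does not require convexity.

\begin{lemma}\label{lem:ball}
\begin{itemize}
\item[(a)] Let $1\le p<\infty$ and let $F:L^p(\F_t)\to L^p$ be increasing.
There are $\varepsilon,C>0$ such that $\|F(X)^+\|_p\le C$ whenever $\|X\|_p\le\varepsilon$.
\item[(b)] Let $F:M^\alpha\to\R$ be increasing.
There are $c,C>0$ such that $F(X)\le C$ for all $X\in M^\alpha$ with $E[e^{c|X|^\alpha}]\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
If (a) fails, there are $X^n$ with $\|X^n\|_p\le2^{-n}$ and $\|F(X^n)^+\|_p\ge n$.
Then $X:=\sum_n|X^n|$ lies in $L^p(\F_t)$ and $\|F(X)^+\|_p\ge n$ for all $n$, a contradiction.

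If (b) fails, there are $X^n\in M^\alpha$ with $E[e^{2^n|X^n|^\alpha}]\le2$ and $F(X^n)\ge n$.
For $X:=\sup_n|X^n|$ and $c>0$ we have $E[e^{cX^\alpha}-1]\le\sum_nE[e^{c|X^n|^\alpha}-1]$.
Each term is finite, and by convexity of the exponential the $n$-th term is at most $c2^{-n}$ once $2^n\ge c$.
So $X\in M^\alpha$ and $F(X)\ge n$ for all $n$, again a contradiction.
\end{proof}

At a positive time, the bound on one small ball extends to a pointwise bound on the whole space.
The splitting in Step 2 below is the one from Krasnosel'ski\u{\i}'s theorem.
Here (A1) gives locality only under bounded perturbations, and no continuity is available to go beyond them.
Step 3 deals with this.

\begin{proposition}\label{prop:dom}
Let $1\le p<\infty$ and $s\in(0,T]$.
Let $F:L^p\to L^p(\F_s)$ be increasing, with $F(X+\eta)=F(X)+\eta$ for all $X\in L^p$ and $\eta\in L^p(\F_s)$.
Then there are $a\in L^p(\F_s)$ and a constant $b>0$ such that
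\begin{equation}\label{eq:dom}
	F(X)\le a+b\,E[|X|^p|\F_s]^{1/p}\quad\text{for all }X\in L^p.
\end{equation}
\end{proposition}

\begin{proof}
Put $G(X):=(F(X)^+)^p$ and $N(X):=E[|X|^p|\F_s]$.
By Lemma \ref{lem:ball}(a) there are $\varepsilon,C>0$ such that $E[G(X)]\le C$ whenever $\|X\|_p\le2\varepsilon$.
Let $B:=C/\varepsilon^p$.

\emph{Step 1. If $X-X'$ is bounded and vanishes on $A\in\F_s$, then $G(X)=G(X')$ on $A$.}
With $k:=\|X-X'\|_\infty$ we have $X\le X'+k1_{A^c}$, hence $F(X)\le F(X')+k1_{A^c}$.
Exchanging $X$ and $X'$ proves the claim.

\emph{Step 2. If $\|R\|_p\le\varepsilon$ and $\xi\in L^\infty$, then $D_R(\xi):=(G(R+\xi)-BN(\xi))^+$ satisfies $E[D_R(\xi)]\le C$.}
Let $A:=\{D_R(\xi)>0\}\in\F_s$, $m:=E[1_AN(\xi)]$ and $k:=\lfloor m/\varepsilon^p\rfloor+1$.
Since $s>0$, the function $x\mapsto E[1_{A\cap\{W^1_s\le x\}}N(\xi)]$ is continuous.
Hence $A$ can be partitioned into $A_1,\dots,A_k\in\F_s$ with
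\[
	\|\xi1_{A_j}\|_p^p=E[1_{A_j}N(\xi)]=m/k\le\varepsilon^p.
\]
By Step 1, $G(R+\xi)=G(R+\xi1_{A_j})$ on $A_j$.
As $\|R+\xi1_{A_j}\|_p\le2\varepsilon$, it follows that
\[
	E[D_R(\xi)]=\sum_{j=1}^kE[1_{A_j}G(R+\xi1_{A_j})]-Bm\le kC-Bm\le C.
\]

\emph{Step 3. Conclusion.}
For $X\in L^p$ let $D(X):=(G(X)-BN(X))^+$, and define the $[0,\infty]$-valued, $\F_s$-measurable random variable $a$ by $a^p:=\esssup_{X\in L^p}D(X)$.
There is a sequence $(X^n)_{n\ge1}$ in $L^p$ with $a^p=\sup_nD(X^n)$.
Choose $m_n\ge0$ such that $\|(X^n-m_n)^+\|_p\le\varepsilon2^{-n}$, and put
\[
	R:=\sum_{n\ge1}(X^n-m_n)^+,\qquad\xi^n:=(X^n)^+\wedge m_n.
\]
Then $\|R\|_p\le\varepsilon$, $X^n\le R+\xi^n$ and $N(\xi^n)\le N(X^n)$.
Consequently $D(X^n)\le D_R(\xi^n)$.

Given $k$, take a partition $\Omega_1,\dots,\Omega_k\in\F_s$ of $\Omega$ such that $D_R(\xi^n)=\max_{j\le k}D_R(\xi^j)$ on $\Omega_n$.
By Step 1, the bounded random variable $\xi:=\sum_{n\le k}\xi^n1_{\Omega_n}$ satisfies $D_R(\xi)=\max_{n\le k}D_R(\xi^n)$.
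Step 2 now gives $E[\max_{n\le k}D(X^n)]\le C$, and monotone convergence yields $E[a^p]\le C$.
Finally, $G(X)\le a^p+BN(X)$ for all $X\in L^p$, which implies \eqref{eq:dom} with $b:=B^{1/p}$.
\end{proof}

\paragraph{2.3 Concentration inequalities.}
We prove the upper bounds on the whole class $\HH$.

\begin{proposition}\label{prop:upper}
Let $\rho$ be a time-consistent dynamic risk measure on $\X$.
As $\lambda\to\infty$, the quantity $\sup_{X\in\HH}\rho_{0,T}(\lambda X)$ is $o(\lambda\sqrt{\log\lambda})$ if $\X=L^p$ with $1\le p<\infty$, and it is $O(\lambda^{2/(2-\alpha)})$ if $\X=M^\alpha$.
\end{proposition}

\begin{proof}
The supremum is non-negative by (A2).
Let $\X=L^p$ and fix $s\in(0,T]$.
Take $a,b$ from Proposition \ref{prop:dom} for $F=\rho_{s,T}$.
By (A1) and \eqref{eq:tails}, every $X\in\HH$ satisfies
\begin{equation}\label{eq:late}
	\rho_{s,T}(\lambda X)=\lambda X_s+\rho_{s,T}(\lambda(X-X_s))\le\lambda X_s+a+bc_p\lambda.
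\end{equation}
Next, take $\varepsilon,C$ from Lemma \ref{lem:ball}(a) for $F=\rho_{0,s}$, and choose $m$ with $\|(a-m)^+\|_p\le\varepsilon/2$.
For $\lambda\ge\varepsilon/(2c_p)$ put
\[
	r:=\sqrt{2psd\log(2c_p\lambda/\varepsilon)},\qquad U:=\lambda(X_s-r)^++(a-m)^+.
\]
Then $\|U\|_p\le\varepsilon$ by \eqref{eq:tails}, and the right-hand side of \eqref{eq:late} is at most $U+\lambda r+m+bc_p\lambda$.
Therefore (A3), monotonicity and (A1) give
\[
	\rho_{0,T}(\lambda X)=\rho_{0,s}(\rho_{s,T}(\lambda X))\le C+\lambda r+m+bc_p\lambda.
\]
None of $C,m,b,\varepsilon$ depends on $X$ or $\lambda$. Hence
\[
	\limsup_{\lambda\to\infty}\frac{\sup_{X\in\HH}\rho_{0,T}(\lambda X)}{\lambda\sqrt{\log\lambda}}\le\sqrt{2psd}.
\]
The left-hand side does not depend on $s$, and we let $s\downarrow0$.

Now let $\X=M^\alpha$. Take $c,C$ from Lemma \ref{lem:ball}(b) for $F=\rho_{0,T}$, and put $r:=(8Tdc\lambda^\alpha)^{1/(2-\alpha)}$.
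For $X\in\HH$, on the event $\{X>r\}$ we have
\[
	c\lambda^\alpha(X-r)^\alpha\le c\lambda^\alpha X^\alpha\le\frac{X^2}{8Td}\le\frac{X^2}{4Td}-\frac{r^2}{8Td}.
\]
By \eqref{eq:tails}, $U:=\lambda(X-r)^+$ satisfies $E[e^{cU^\alpha}]\le1+3e^{-r^2/(8Td)}$, which is at most $2$ for large $\lambda$.
For such $\lambda$ we get $\rho_{0,T}(\lambda X)\le\rho_{0,T}(U)+\lambda r\le C+(8Tdc)^{1/(2-\alpha)}\lambda^{2/(2-\alpha)}$.
\end{proof}

\paragraph{2.4 Risk measures with a prescribed concentration function.}
In this subsection, a \emph{generator} is a function $g:[0,T]\times\Omega\times\R^d\to[0,\infty)$ which is predictable for fixed $z$, convex in $z$, and satisfies $g_t(0)=0$.
Its largest $n$-Lipschitz minorant $g^n_t(z):=\inf_{z'}(g_t(z')+n|z-z'|)$ is again a generator, and $g^n\uparrow g$.

We use the following standard results on Lipschitz BSDEs, see \cite{EPQ,BDHPS}.
For $1<p<\infty$ and $X\in L^p(\F_t)$, the equation
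\begin{equation}\label{eq:bsde}
	Y_s=X+\int_s^tg^n_r(Z_r)\,dr-\int_s^tZ_r\,dW_r,\qquad s\le t,
\end{equation}
has a unique solution with $\sup_s|Y_s|$ and $(\int_0^t|Z_r|^2dr)^{1/2}$ in $L^p$.
The maps $\rho^n_{s,t}(X):=Y_s$ are continuous in $L^p$ and form a convex time-consistent dynamic risk measure with $\rho^n_{s,t}(0)=0$.
By the comparison theorem, $E[X|\F_s]\le\rho^n_{s,t}(X)\le\rho^{n+1}_{s,t}(X)$.
By linearization, for any $X_1,X_2\in L^p(\F_t)$ there is a bounded $q\in\mathcal Q$ with
\begin{equation}\label{eq:linear}
	\rho^n_{s,t}(X_1)-\rho^n_{s,t}(X_2)=E_{Q^q}[X_1-X_2|\F_s].
\end{equation}
Define $\rho^g_{s,t}(X):=\sup_n\rho^n_{s,t}(X)$, which may be infinite.

\begin{lemma}\label{lem:construct}
Let $\X$ be $M^\alpha$, or $L^p$ with $1<p\le\infty$.
Suppose that $\rho^g_{s,t}(X)\in\X$ for all $s\le t$ and all non-negative $X\in\X(\F_t)$.
Then $\rho:=\rho^g$ is a convex time-consistent dynamic risk measure on $\X$ with $\rho^*_{0,T}(1)=0$.
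If moreover $g_t(z)=\gamma_t(|z|/\sqrt d)$ for a deterministic function $\gamma$, then
\begin{equation}\label{eq:radial}
	l_\rho(\lambda)=\int_0^T\gamma_t(\lambda)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
From $-\rho_{s,t}(|X|)\le E[X|\F_s]\le\rho_{s,t}(X)\le\rho_{s,t}(|X|)$ we see that $\rho_{s,t}$ maps $\X(\F_t)$ into $\X(\F_s)$.
Monotonicity, convexity, (A1) and (A2) pass to the supremum, and $\rho_{0,T}\ge E$ gives $\rho_{0,T}^*(1)=0$.
By dominated convergence, $\rho^m_{s,t}(X)\to\rho_{s,t}(X)$ in every space $L^{p_1}$, $1<p_1<\infty$, that contains $\X$.
Since $\rho^n_{r,s}$ is continuous and the double sequence below increases in both indices,
\[
	\rho_{r,s}(\rho_{s,t}(X))=\sup_{n,m}\rho^n_{r,s}(\rho^m_{s,t}(X))=\sup_n\rho^n_{r,s}(\rho^n_{s,t}(X))=\rho_{r,t}(X).
\]

For $X=\int_0^TH\,dW\in\HH$, the pair $Y_s:=\lambda X_s-\int_0^sg^n_r(\lambda H_r)\,dr$, $Z:=\lambda H$ solves \eqref{eq:bsde} on $[0,T]$ with terminal value $Y_T$. Hence
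\[
	\rho^n_{0,T}\Big(\lambda X-\int_0^Tg^n_t(\lambda H_t)\,dt\Big)=0.
\]
In the radial case $\gamma_t$ is non-decreasing, so $g^n_t(\lambda H_t)\le\gamma_t(\lambda)$.
With Lemma \ref{lem:claims}, this gives ``$\le$'' in \eqref{eq:radial}.
For $\phi(w):=\sum_iw^i_T$ we have $H=(1,\dots,1)$, so $\rho^n_{0,T}(\lambda\phi(W))=\int_0^Tg^n_t(\lambda H_t)\,dt$, which increases to $\int_0^T\gamma_t(\lambda)\,dt$.
This gives ``$\ge$''.
If $\X=L^\infty$, one first truncates $\phi$ and uses the $L^2$-continuity of $\rho^n_{0,T}$.
\end{proof}

The hypothesis of Lemma \ref{lem:construct} will be checked with test functions, as in \cite{BH,FH,FHT}.

\begin{lemma}\label{lem:test}
Let $R\ge1$ be a continuous, non-decreasing adapted process.
Let $u:[0,T]\times[1,\infty)\to[0,\infty)$ be $C^{1,2}$ and non-decreasing in both variables, with $E[u(T,R_T+k)]<\infty$ for all $k\ge0$.
Suppose that
\begin{equation}\label{eq:test}
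	\partial_tu(t,y)+\tfrac12\partial_{yy}u(t,y)|z|^2\ge\partial_yu(t,y)\,g_t(z)\quad\text{for all }t\in[0,T],\ y\ge R_t,\ z\in\R^d.
\end{equation}
Then, for $s\le t$, $p>1$ and non-negative $X\in L^p(\F_t)$,
\[
	E\big[u(s,R_s+\rho^g_{s,t}(X))\big]\le E\big[u(T,R_T+X)\big],
\]
where $u(s,\infty):=\lim_{y\to\infty}u(s,y)$.
\end{lemma}

\begin{proof}
Let $(Y,Z)$ solve \eqref{eq:bsde} with terminal value $X\wedge k$, so that $0\le Y\le k$.
By It\^o's formula, the finite variation part of $u(r,R_r+Y_r)$ has differential
\[
	\big(\partial_tu+\tfrac12\partial_{yy}u\,|Z_r|^2-\partial_yu\,g^n_r(Z_r)\big)dr+\partial_yu\,dR_r\ge0.
\]
This non-negative local submartingale is dominated by $u(T,R_T+k)$, so it is a submartingale.
Thus $E[u(s,R_s+\rho^n_{s,t}(X\wedge k))]\le E[u(T,R_T+X)]$.
Let $k\to\infty$ and then $n\to\infty$, using monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
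Part (i) follows from Lemma \ref{lem:claims}, (A1) and Proposition \ref{prop:upper}; finiteness for all $\lambda$ holds because $l_\rho$ is non-decreasing.
The conditions in (ii) are therefore necessary.
Conversely, let $l$ satisfy them.

\emph{Step 1. The generator.}
Write $l(x)=\int_{[0,\infty)}(x-y)^+\nu(dy)$, where $\nu([0,x])$ is the right derivative of $l$ at $x$.
Put
\[
	\psi(x):=(1+x)\sqrt{\log(e+x)},\qquad\delta(x):=\sup_{y\ge x}\frac{1+l(y)}{\psi(y)},\qquad\tau(x):=T\sqrt{\delta(x)/\delta(0)}.
\]
The function $\tau:[0,\infty)\to(0,T]$ is non-increasing and tends to zero.
We spread the curvature of $l$ at the point $y$ evenly over the period $[0,\tau(y)]$, that is, we set
\[
	\gamma_t(x):=\int_{[0,\infty)}\frac{1_{\{t\le\tau(y)\}}}{\tau(y)}(x-y)^+\,\nu(dy),\qquad g_t(z):=\gamma_t(|z|/\sqrt d).
\]
Then $g$ is a generator with the following three properties.
\begin{itemize}
\item[(a)] $\int_0^T\gamma_t(x)\,dt=l(x)$, by Fubini's theorem.
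\item[(b)] For $s>0$ there is $n$ such that $g_t$ is $n$-Lipschitz for all $t\ge s$.
Indeed, the set $\{\tau\ge s\}$ is bounded, and $\gamma_t$ has slope at most $\nu(\{\tau\ge s\})/s$.
\item[(c)] For every $\eta>0$ there is $C_\eta>0$ with $g_t(z)\le C_\eta+\eta|z|\sqrt{\log(e+|z|)}$ for all $t,z$.
Indeed, $\gamma_t(x)\le l(x)/\tau(x)\le T^{-1}\sqrt{\delta(0)\delta(x)}\,\psi(x)$, and $\delta(x)\to0$.
\end{itemize}

\emph{Step 2. The family $\rho^g$ acts on $L^p$.}
For $s>0$, property (b) gives $\rho^g_{s,t}=\rho^n_{s,t}$ for large $n$, and this map takes values in $L^p$.
For $s=0$ we apply Lemma \ref{lem:test} with $R\equiv1$ and $u(t,y):=e^{Kt}y^{\pi(t)}$.
Here $\pi$ is affine with $\pi(0)=p_0:=(1+p)/2$ and $\pi(T)=p$.
Let $c:=\min\{\pi',p_0(p_0-1)/2\}>0$ and $\zeta:=|z|/y$.
For $y\ge1$,
\[
	\frac{\partial_tu+\frac12\partial_{yy}u\,|z|^2}{u}=K+\pi'\log y+\frac{\pi(\pi-1)}2\zeta^2\ge K+c(\log y+\zeta^2).
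\]
On the other hand, $\log(e+|z|)\le\log y+\log(e+\zeta)\le\log y+2+\zeta^2$. By (c),
\[
	\frac{\partial_yu\;g_t(z)}{u}\le pC_\eta+p\eta\,\zeta\sqrt{\log y+2+\zeta^2}\le pC_\eta+p\eta(1+\log y+\zeta^2).
\]
So \eqref{eq:test} holds with $\eta:=c/p$ and $K:=pC_\eta+c$.
It follows that $(1+\rho^g_{0,t}(X))^{p_0}\le e^{KT}E[(1+X)^p]<\infty$ for non-negative $X\in L^p(\F_t)$.
By Lemma \ref{lem:construct} and (a), $\rho:=\rho^g$ is a convex time-consistent dynamic risk measure on $L^p$ with $\rho_{0,T}^*(1)=0$ and $l_\rho=l$.

\emph{Step 3. Strict monotonicity.}
Let $X_1\ge X_2$ with $P(X_1>X_2)>0$.
The real-valued convex function $\rho_{0,T}$ is bounded above on a ball by Lemma \ref{lem:ball}(a).
Hence it is continuous and has a subgradient $M\in L^{p/(p-1)}$ at $X_2$.
Monotonicity and (A1) imply $M\ge0$ and $E[M]=1$.

For $s>0$ let $\eta_s:=\rho_{s,T}(X_1)-\rho_{s,T}(X_2)\ge0$.
By (b) and \eqref{eq:linear}, $\{\eta_s>0\}=\{P(X_1>X_2|\F_s)>0\}$.
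The martingale $P(X_1>X_2|\F_s)$ is continuous and starts at a positive constant, so $P(\eta_s>0)\to1$ as $s\downarrow0$.
Thus $E[M\eta_s]>0$ for small $s$.
Since $\rho_{s,T}(X_1)=\rho_{s,T}(X_2+\eta_s)$, time-consistency gives
\[
	\rho_{0,T}(X_1)=\rho_{0,T}(X_2+\eta_s)\ge\rho_{0,T}(X_2)+E[M\eta_s]>\rho_{0,T}(X_2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Orlicz}]
Part (i) and the necessity in (ii) follow from Proposition \ref{prop:upper} as before.

For the sufficiency in (ii), let $g(z):=l(|z|/\sqrt d)/T$.
Then $g(z)\le C(1+|z|^\beta)$ for some $C>0$, and $\beta\le2$.
The link between this growth and $\exp(|x|^\alpha)$-integrability is known from \cite{BH,FH}; we verify what we need.
Take $R\equiv1$ and $u(t,y):=\exp(\mu e^{2\alpha Ct}y^\alpha)$, where $\mu\alpha\ge1+2C$.
For $y\ge1$,
\[
	\frac{\partial_tu}{\partial_yu}=2Cy,\qquad\frac{\partial_{yy}u}{\partial_yu}\ge\mu\alpha y^{\alpha-1}-\frac{1-\alpha}{y}\ge2Cy^{\alpha-1}.
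\]
Moreover, $|z|^\beta=(y^{\alpha-1}|z|^2)^{\beta/2}y^{1-\beta/2}\le y^{\alpha-1}|z|^2+y$.
Hence \eqref{eq:test} holds.
As $\mu$ can be arbitrarily large, Lemma \ref{lem:test} shows that $\rho^g_{s,t}(X)\in M^\alpha$ for non-negative $X\in M^\alpha(\F_t)$.
Lemma \ref{lem:construct} completes the proof of (ii).

For (iii) we let the risk aversion grow with the running maximum. Put
\[
	S_t:=1+\max_{r\le t}|W^1_r|,\qquad\theta:=2-2/\alpha\in(0,1),\qquad g_t(z):=\tfrac12S_t^\theta|z|^2.
\]
Given $\mu>0$, let $\delta:=(\mu\alpha)^{-1/(\alpha-1)}$, $R_t:=1+\delta S_t^{2/\alpha}$ and $u(y):=\exp(\mu y^\alpha)$.
For $y\ge R_t$ we have $u''(y)/u'(y)\ge\mu\alpha y^{\alpha-1}\ge S_t^\theta$, which is \eqref{eq:test}.
Since $\mu\delta^\alpha=\delta/\alpha\le\delta$, every $X\ge0$ satisfies
\[
	u(R_T+X)\le\exp\big(2\delta S_T^2\big)\exp\big(2\mu(1+X)^\alpha\big).
\]
For all large $\mu$, the number $\delta$ is so small that $E[\exp(4\delta S_T^2)]<\infty$.
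By the Cauchy--Schwarz inequality, $u(R_T+X)$ is then integrable for all non-negative $X\in M^\alpha$, including constants.
Lemmas \ref{lem:test} and \ref{lem:construct} show that $\rho:=\rho^g$ is a convex time-consistent dynamic risk measure on $M^\alpha$.

To bound $l_\rho$ from below, fix $v>0$ and $q:=(v,0,\dots,0)$.
The function $z\mapsto q\cdot z-\frac12v^2S_t^{-\theta}$ is a $v$-Lipschitz minorant of $g_t$, hence of $g_t^n$ for $n\ge v$.
Comparison with the corresponding linear BSDE gives
\[
	\rho_{0,T}(\lambda W^1_T)\ge\lambda Tv-\frac{v^2}2\int_0^TE_{Q^q}[S_t^{-\theta}]\,dt.
\]
The process $B_t:=W^1_t-vt$ is a $Q^q$-Brownian motion, and $vt\le S_t(1+|B_t|)$.
Thus $E_{Q^q}[S_t^{-\theta}]\le(vt)^{-\theta}(1+\sqrt T)$.
As $\theta<1$ and $2-\theta=2/\alpha$, there are $K,c>0$ such that
\[
	l_\rho(\lambda)\ge\sup_{v>0}\big(\lambda Tv-Kv^{2/\alpha}\big)=c\lambda^{2/(2-\alpha)}.\qedhere
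\]
\end{proof}

\begin{example}\label{ex:static}
Time-consistency cannot be dropped from Theorem \ref{thm:Lp}(i).
The shortfall risk measure $\sigma(X):=\inf\{m:\|(1+X-m)^+\|_p\le1\}$, considered in \cite[Section 3.1]{Lacker}, is convex, normalized and finite on $L^p$.
For $X:=\sum_iW^i_T$ and $\lambda>0$ we have $\sigma(\lambda X)=1+\lambda r$, where $r$ solves $\|(X-r)^+\|_p=1/\lambda$.
Since $\log\|(X-r)^+\|_p\sim-r^2/(2pTd)$ as $r\to\infty$, we get
\[
	\sigma(\lambda X)\sim\lambda\sqrt{2pTd\log\lambda}.
\]
In particular, no time-consistent dynamic risk measure on $L^p$ satisfies $\rho_{0,T}\ge\sigma$.
\end{example}

\paragraph{2.5 Risk measures on bounded claims.}
On $L^\infty$ the hypothesis of Lemma \ref{lem:construct} always holds.
So every convex $l:[0,\infty)\to[0,\infty)$ with $l(0)=0$ is a concentration function, and a bound on $l_\rho$ must involve data of $\rho$.

Delbaen et al.\ \cite[Theorem 5]{DPR} consider convex dynamic risk measures on $L^\infty$ that are defined and time-consistent between stopping times.
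They assume that each map vanishes at zero, is local and is continuous from below, and that $\rho_{t,T}\ge E[\,\cdot\,|\F_t]$.
In our sign convention, they prove that
\begin{equation}\label{eq:DPR}
	\rho_{0,T}(X)=\sup_{q\in\mathcal Q}\big(E_{Q^q}[X]-J(q)\big),\qquad J(q):=E_{Q^q}\Big[\int_0^Tf_t(q_t)\,dt\Big],
\end{equation}
for a jointly measurable $f:[0,T]\times\Omega\times\R^d\to[0,\infty]$ which is convex and lower semicontinuous in the last variable, with $f_t(0)=0$.
The associated generator $g_t(z):=\sup_{x\in\R^d}(z\cdot x-f_t(x))$ may be infinite.
Let $\mathcal K$ be the countable set of functions $h:[0,T]\to\R^d$ with components $h^i=\pm1_{[0,t_i]}$, where $t_i/T\in\mathbb Q\cap[0,1]$.
Put
\[
	\bar l(\lambda):=\sup_{q\in\mathcal Q,\ J(q)<\infty}\big(\lambda E_{Q^q}\|A^q\|-J(q)\big),\qquad
	\Gamma_\lambda:=\sup_{h\in\mathcal K}\int_0^Tg_t(\lambda h_t)\,dt.
\]
The next proof combines \eqref{eq:DPR} with the coupling \eqref{eq:coupling}.
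For deterministic generators, the same change of drift underlies the variational formula of Backhoff-Veraguas et al.\ \cite{BLT}.

\begin{theorem}\label{thm:bounded}
Let $\X=L^\infty$ and suppose that \eqref{eq:DPR} holds. For every $\lambda>0$,
\begin{equation}\label{eq:two}
	\bar l(\lambda)-2\lambda E\|W\|\le l_\rho(\lambda)\le\bar l(\lambda)\le\min\Big\{\|\Gamma_\lambda\|_\infty,\ \tfrac12\sup_n\rho_{0,T}(\Gamma_{2\lambda}\wedge n)\Big\}.
\end{equation}
In particular, $l_\rho$ is finite, or of at most quadratic growth, if and only if $\bar l$ is.
If $f$ is deterministic, then $l_\rho(\lambda)=\Gamma_\lambda$.
If in addition $f$ does not depend on time, then $l_\rho(\lambda)=T\max_{z\in\{-\lambda,\lambda\}^d}g(z)$.
\end{theorem}

\begin{proof}
The bound $l_\rho\le\bar l$ follows from \eqref{eq:DPR} and \eqref{eq:coupling}.
Fix $q\in\mathcal Q$ with $J(q)<\infty$.
Testing with $\phi(w)=\|w\|\wedge n$ and letting $n\to\infty$ gives $l_\rho(\lambda)\ge\lambda E_{Q^q}\|W\|-J(q)-\lambda E\|W\|$.
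Since $W-A^q$ is a $Q^q$-Brownian motion, $E_{Q^q}\|W\|\ge E_{Q^q}\|A^q\|-E\|W\|$.
This proves the first inequality in \eqref{eq:two}.

By continuity of $A^q$, we have $\|A^q\|=\sup_{h\in\mathcal K}\int_0^Th_t\cdot q_t\,dt$.
The definition of $g$ therefore gives, for every $\mu>0$,
\[
	\mu\|A^q\|\le\Gamma_\mu+\int_0^Tf_t(q_t)\,dt.
\]
With $\mu=\lambda$ we obtain $\lambda E_{Q^q}\|A^q\|-J(q)\le\|\Gamma_\lambda\|_\infty$.
With $\mu=2\lambda$ we obtain
\[
	\lambda E_{Q^q}\|A^q\|-J(q)\le\tfrac12\big(E_{Q^q}[\Gamma_{2\lambda}]-J(q)\big)\le\tfrac12\sup_n\rho_{0,T}(\Gamma_{2\lambda}\wedge n).
\]
This completes the proof of \eqref{eq:two}.

Let $f$ be deterministic and $h\in\mathcal K$.
The function $\phi(w):=\sum_i\pm w^i_{t_i}$, with the signs and times of $h$, is $1$-Lipschitz.
Apply \eqref{eq:DPR} to $\lambda$ times its truncations, with a bounded deterministic $q$, and remove the truncation.
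This gives
\[
	l_\rho(\lambda)\ge\int_0^T\big(\lambda h_t\cdot q_t-f_t(q_t)\big)\,dt.
\]
The supremum over bounded measurable $q$ can be taken inside the integral, because $f$ is a normal integrand with $f_t(0)=0$; see \cite[Theorem 14.60]{RW}.
Hence $l_\rho(\lambda)\ge\int_0^Tg_t(\lambda h_t)\,dt$, and so $l_\rho(\lambda)=\Gamma_\lambda$.
The last assertion holds because a convex function attains its maximum over a cube at a vertex.
\end{proof}

\begin{remark}
For $g(z)=|z|^4$ the theorem gives $l_\rho(\lambda)=Td^2\lambda^4$.
So the quadratic function $l$ in \cite[Corollary 2.4]{Tangpi} cannot serve for all superquadratic generators.
Our proofs do not rely on that statement.
\end{remark}

\section{Applications}

\paragraph{3.1 Transport-type inequalities.}
Let $1\le p<\infty$, with conjugate exponent $p'$.
For a probability measure $Q$ with density in $L^{p'}$, put
\[
	\mathcal W_1(Q,P):=\sup\big\{E_Q[\phi(W)]-E[\phi(W)]:\phi\text{ is $1$-Lipschitz}\big\}<\infty.
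\]
By the duality of \cite{BG,Lacker}, a quadratic bound on $l_\rho$ controls $\mathcal W_1^2$ by the penalty; compare \cite[Section 3.1]{Tangpi}.
The same duality now controls $\mathcal W_1^2$ by an arbitrarily small multiple of the logarithm of the penalty.

\begin{proposition}
Let $\rho$ be a time-consistent dynamic risk measure on $L^p$, $1\le p<\infty$.
For every $K>0$ there is $C>0$ such that all probability measures $Q$ with density in $L^{p'}$ satisfy
\[
	\exp\big(K\,\mathcal W_1(Q,P)^2\big)\le C+\rho^*_{0,T}(dQ/dP).
\]
\end{proposition}

\begin{proof}
Write $w:=\mathcal W_1(Q,P)$ and $\rho^*:=\rho^*_{0,T}(dQ/dP)$.
By definition, $\rho^*\ge\lambda w-l_\rho(\lambda)$ for all $\lambda\ge0$; in particular $\rho^*\ge0$.
Theorem \ref{thm:Lp} provides $C'$ with $l_\rho(\lambda)\le C'+\lambda\sqrt{\log\lambda}/(2\sqrt K)$ for $\lambda\ge1$.
The choice $\lambda=e^{Kw^2}$ gives $\rho^*\ge\frac w2e^{Kw^2}-C'$.
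Distinguishing $w\ge2$ and $w<2$, we see that $C:=\max\{C',e^{4K}\}$ works.
\end{proof}

\paragraph{3.2 Conditional bounds.}
For convex risk measures on $L^p$, the profile seen from a positive time grows at most linearly, uniformly in the position $Y$ already held.
This explains why the generator in the proof of Theorem \ref{thm:Lp}(ii) has to become steep near time zero.

\begin{proposition}
Let $\rho$ be a convex time-consistent dynamic risk measure on $L^p$, $1\le p<\infty$, and let $s\in(0,T]$.
There is a constant $b$ such that
\[
	\rho_{s,T}(Y+X)-\rho_{s,T}(Y)\le b\,E[|X|^p|\F_s]^{1/p}\quad\text{for all }X,Y\in L^p.
\]
Consequently, for all $Y\in L^p$, $\lambda\ge0$ and $1$-Lipschitz $\phi$,
\[
	\rho_{s,T}(Y+\lambda\phi(W))-\rho_{s,T}(Y)\le\lambda E[\phi(W)|\F_s]+bc_p\lambda.
\]
\end{proposition}

\begin{proof}
By convexity, \eqref{eq:dom} and the conditional Minkowski inequality, for every $n\ge1$,
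\begin{align*}
	\rho_{s,T}(Y+X)-\rho_{s,T}(Y)&\le\tfrac1n\big(\rho_{s,T}(Y+nX)-\rho_{s,T}(Y)\big)\\
	&\le\tfrac1n\big(a+bE[|Y|^p|\F_s]^{1/p}-\rho_{s,T}(Y)\big)+bE[|X|^p|\F_s]^{1/p}.
\end{align*}
Let $n\to\infty$.
For the second claim, take $X=\lambda(\phi(W)-E[\phi(W)|\F_s])$ and use (A1) and Lemma \ref{lem:claims}.
\end{proof}

\paragraph{3.3 The sharp constant under domination.}
For $\kappa>0$, let $\mathcal E^\kappa:=\rho^g_{0,T}$ with $g(z)=\kappa|z|$.
Following \cite{CHMP}, a risk measure on $L^2$ is \emph{$\kappa$-dominated} if $\rho_{0,T}(Y+X)-\rho_{0,T}(Y)\le\mathcal E^\kappa(X)$ for all $X,Y\in L^2$.

\begin{proposition}
The concentration functions of the $\kappa$-dominated convex time-consistent dynamic risk measures on $L^2$ are exactly the convex functions $l$ with $0\le l(\lambda)\le\kappa T\sqrt d\,\lambda$ for all $\lambda\ge0$.
\end{proposition}

\begin{proof}
Domination gives $\rho_{0,T}\le\mathcal E^\kappa$, and $\mathcal E^\kappa$ has concentration function $\kappa T\sqrt d\,\lambda$ by \eqref{eq:radial}.
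Conversely, a convex function $l$ as in the statement is Lipschitz with constant $\kappa T\sqrt d$.
So $g(z):=l(|z|/\sqrt d)/T$ is $\kappa$-Lipschitz, and $\rho^g$ is $\kappa$-dominated by the comparison theorem.
By \eqref{eq:radial}, its concentration function is $l$.
\end{proof}

The function $\kappa(T\lambda^2+1)$ stated in \cite[Theorem 1.2]{Tangpi} lies above this sharp bound when $Td\le4$.
For $Td>4$ its constant has to be enlarged, as one sees at $\lambda=T^{-1/2}$.

\begin{thebibliography}{99}

\bibitem{AZ} J.~Appell and P.~P.~Zabrejko. \emph{Nonlinear Superposition Operators}. Cambridge University Press, 1990.

\bibitem{BLT} J.~Backhoff-Veraguas, D.~Lacker and L.~Tangpi. Nonexponential Sanov and Schilder theorems on Wiener space: BSDEs, Schr\"odinger problems and control. \emph{Ann. Appl. Probab.} 30 (2020), 1321--1367.

\bibitem{BE} K.~Bahlali and B.~El Asri. Stochastic optimal control and BSDEs with logarithmic growth. \emph{Bull. Sci. Math.} 136 (2012), 617--637.

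\bibitem{BT} D.~Bartl and L.~Tangpi. Functional inequalities for forward and backward diffusions. \emph{Electron. J. Probab.} 25 (2020); arXiv:1910.00504.

\bibitem{BL} E.~Bayraktar and F.~R.~Lim. Adapted transport inequalities in continuous time. arXiv:2611.21815, 2026.

\bibitem{BF} S.~Biagini and M.~Frittelli. On the extension of the Namioka--Klee theorem and on the Fatou property for risk measures. In \emph{Optimality and Risk: Modern Trends in Mathematical Finance}, Springer, 2009, 1--28.

\bibitem{BG} S.~G.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163 (1999), 1--28.

\bibitem{BDHPS} P.~Briand, B.~Delyon, Y.~Hu, E.~Pardoux and L.~Stoica. $L^p$ solutions of backward stochastic differential equations. \emph{Stochastic Process. Appl.} 108 (2003), 109--129.

\bibitem{BH} P.~Briand and Y.~Hu. BSDE with quadratic growth and unbounded terminal value. \emph{Probab. Theory Related Fields} 136 (2006), 604--618.

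\bibitem{CL} P.~Cheridito and T.~Li. Risk measures on Orlicz hearts. \emph{Math. Finance} 19 (2009), 189--214.

\bibitem{CHMP} F.~Coquet, Y.~Hu, J.~M\'emin and S.~Peng. Filtration-consistent nonlinear expectations and related $g$-expectations. \emph{Probab. Theory Related Fields} 123 (2002), 1--27.

\bibitem{DPR} F.~Delbaen, S.~Peng and E.~Rosazza Gianin. Representation of the penalty term of dynamic concave utilities. \emph{Finance Stoch.} 14 (2010), 449--472. Numbering refers to arXiv:0802.1121.

\bibitem{EPQ} N.~El Karoui, S.~Peng and M.~C.~Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{FH} S.~Fan and Y.~Hu. Existence, uniqueness, comparison theorem and stability theorem for unbounded solutions of scalar BSDEs with sub-quadratic generators. arXiv:1909.10081, 2019.

\bibitem{FHT} S.~Fan, Y.~Hu and S.~Tang. 1D nonlinear backward stochastic differential equations: a unified theory and applications. arXiv:2309.06233, 2023.

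\bibitem{Kras} M.~A.~Krasnosel'ski\u{\i}. \emph{Topological Methods in the Theory of Nonlinear Integral Equations}. Pergamon Press, 1964.

\bibitem{Lacker} D.~Lacker. Liquidity, risk measures, and concentration of measure. \emph{Math. Oper. Res.} 43 (2018), 813--837. Numbering refers to arXiv:1510.07033.

\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013), 885--899.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{Tangpi} L.~Tangpi. Concentration of dynamic risk measures in a Brownian filtration. \emph{Stochastic Process. Appl.} 129 (2019), 1477--1491. Statements and numbering refer to arXiv:1805.09014 (May 2018).

\end{thebibliography}

\end{document}
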